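# Fisher information regularization can pin Wasserstein gradient flows to the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Fisher information regularization scheme of Li, Lu and Wang can converge to a wrong limit on a bounded convex domain. Our examples use the attractive kernel $W(x)=|x|$ and a smooth drift potential. The gradient flow is then unique, and the classical JKO scheme converges to it. The regularization binds concentrated mass to the no-flux boundary. On an interval with a small constant drift, a Dirac mass at one endpoint should cross the domain, but in the limit of the scheme it never moves. The fully discrete scheme behaves in the same way for narrow Gaussian data on fine meshes. We then remove the need for concentrated data. For each fixed regularization parameter, we construct a three dimensional convex wedge and a drift for which the scheme fails to converge from every initial density of finite Fisher information supported in a given ball. The failure occurs after the exact solution has concentrated.

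**Keywords.** Gradient flow; Fisher information; JKO scheme; Aggregation equation; Boundary pinning.

## 1. Introduction

We study the aggregation equation with drift
$$
\partial_t\rho=\nabla\cdot[\rho\nabla(V+W*\rho)],\qquad W(x)=|x|, \tag{1.1}
$$
on a bounded convex domain $\Omega\subset\mathbb R^d$, with no flux through the boundary and $V\in C^\infty(\overline\Omega)$. It is the gradient flow, in the Wasserstein metric $\mathcal W_2$, of
$$
\mathcal E(\rho)=\int V\,d\rho+w(\rho),\qquad w(\rho)=\frac12\iint|x-y|\,d\rho(x)\,d\rho(y).
$$
Solutions may form Dirac masses in finite time. They are nevertheless unique and global [1, 7, 8], and they are the limits of the Jordan–Kinderlehrer–Otto (JKO) scheme [13]
$$
\rho^{k+1}\in\arg\min_\rho\ \{\mathcal W_2^2(\rho,\rho^k)+2\tau\mathcal E(\rho)\}. \tag{1.2}
$$

Li, Lu and Wang [14] introduced a cheaper scheme, which is suited to Newton type solvers:
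$$
\begin{cases}
\displaystyle(\rho^{k+1},m^{k+1})\in\arg\min_{\rho,m}\ \int_\Omega\frac{|m|^2}{\rho}\,dx+\beta^{-2}\tau^2\mathcal I(\rho)+2\tau\mathcal E(\rho),\\[2mm]
\text{s.t.}\quad\rho-\rho^k+\nabla\cdot m=0,\qquad m\cdot\nu=0.
\end{cases} \tag{1.3}
$$
Here $\mathcal I(\rho)=4\int_\Omega|\nabla\sqrt\rho|^2dx$ is the Fisher information and $\beta>0$. They derive first order consistency from the optimality conditions, and they test the scheme on diffusion and aggregation equations. For fixed $\beta$, the weight of $\mathcal I$ relative to $\mathcal E$ is $O(\tau)$. One may therefore expect that consistency can be upgraded to convergence whenever the theory of (1.2) applies.

We prove that it cannot. Set
$$
\varepsilon=\frac{\tau}{2\beta^2},\qquad \ell=\varepsilon^{1/3},\qquad t_k=k\tau .
$$

* Let $\Omega=(0,1)$ and $V=-fx$, with $f>0$ small and fixed. The solution starting from $\delta_0$ is $\delta_{\min(ft,1)}$, and (1.2) reproduces it exactly. If $\sqrt\tau\ll\beta\ll1/\tau$, all iterates of (1.3) stay within $O(\ell)$ of $\delta_0$ in $\mathcal W_1$. For Gaussian data of width $2\ell$, the same holds for the fully discrete scheme when $\Delta x\ll\ell$ (Theorem 3).
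* For each $\beta_0$ there are a convex wedge in $\mathbb R^3$ and a smooth $V$ with the following property. For every fixed $\beta\le\beta_0$ and every initial density of finite Fisher information supported in the unit ball, the error at a fixed time is at least $3/16-o(1)$ as $\tau\to0$. This covers smooth data independent of $\tau$. We also identify the wrong limit (Theorem 8).

The mechanism is the following. Attraction and Fisher information balance in a cluster of width $\ell$, whose energy is of order $\ell$. The cluster saves a fixed fraction of this energy by touching the boundary, where its density need not decay. An energy of order $\ell$ gained over a distance of order $\ell$ is a force of order one.

Earlier results on related approximations are mostly positive. Cancès, Gallouët and Todeschi [5] use the same one step metric without $\mathcal I$, and prove convergence of a finite volume version for the linear Fokker–Planck equation with data bounded below. The entropic JKO scheme converges when its regularization is small enough relative to $\tau$, and acquires a linear diffusion at the critical scaling [2, 3, 6]. For pointy kernels in the whole space, upwind type schemes converge beyond blow-up, provided the velocity is discretized with care [9, 12]. On bounded convex $C^1$ domains with $C^2$ kernels, vanishing second order diffusion recovers the gradient flow [10]. The functional $\mathcal E+\varepsilon\mathcal I$ is an energy of quantum drift-diffusion type [11], and Pinnau and Tse [16] prove a *stationary* semiclassical limit for a self-attracting model with Neumann conditions. We know of no published example in which (1.3) with fixed $\beta$ has a wrong limit.

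Two ideas behind the examples are classical. The energetic advantage of boundary spikes in Neumann problems goes back to Ni and Takagi [15]. The pinning of minimizing movements by small energy wells is discussed by Braides [4]. Most of our work consists in showing that the scheme enters such a well from fixed data.

Section 2 constructs the competitors used to test (1.3). Section 3 treats the interval, including the full discretization, and Section 4 treats smooth data. Section 5 lists what remains open.

## 2. Semi-discretization and its competitors

### 2.1. The gradient flow

Suppose $D^2V\succeq\lambda\,\mathrm{Id}$ on $\Omega$. Then $\mathcal E$ is $\lambda$-convex along generalized geodesics in $\mathcal P(\overline\Omega)$. We use the following facts from [1, Section 9.3, Theorems 4.0.4 and 11.2.1]. Each initial measure determines a unique locally absolutely continuous curve $\varrho(t)$ such that, for all $\mu\in\mathcal P(\overline\Omega)$ and a.e. $t$,
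$$
\frac12\frac{d}{dt}\mathcal W_2^2(\varrho,\mu)+\frac\lambda2\mathcal W_2^2(\varrho,\mu)\le\mathcal E(\mu)-\mathcal E(\varrho). \tag{2.1}
$$
This curve is the gradient flow. The scheme (1.2) converges to it uniformly on bounded time intervals. If $\lambda=0$, the flow is a contraction in $\mathcal W_2$.

Suppose a Lipschitz curve $X(t)\in\overline\Omega$ satisfies
$$
(\dot X+\nabla V(X))\cdot(y-X)\ge0\qquad\text{for all }y\in\overline\Omega\text{ and a.e. }t. \tag{2.2}
$$
Then $\delta_{X(t)}$ is a gradient flow. Indeed, (2.1) follows from the $\lambda$-convexity of $V$ and from $w(\mu)\ge0=w(\delta_X)$.

### 2.2. One step of the scheme

A probability density $\rho$ and a field $m\in L^1$ form a *competitor from* $\mu$ if
$$
\int\psi\,d(\rho-\mu)=\int m\cdot\nabla\psi\qquad\text{for all }\psi\in C^1(\overline\Omega).
$$
In this case
$$
\mathcal W_1(\rho,\mu)\le\int|m|\le\Big(\int\frac{|m|^2}{\rho}\Big)^{1/2}. \tag{2.3}
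$$
A step of (1.3) minimizes
$$
\frac1{2\tau}\int\frac{|m|^2}{\rho}+\mathcal G(\rho),\qquad \mathcal G=\varepsilon\mathcal I+\mathcal E,
$$
over competitors from $\rho^k$. If the infimum is finite, it is attained, because a minimizing sequence has $\sqrt\rho$ bounded in $H^1$ and $m/\sqrt\rho$ bounded in $L^2$. Our results hold for every choice of minimizers. With $\mathcal G_k=\mathcal G(\rho^k)$, the competitor $(\rho^k,0)$ gives
$$
\frac1{2\tau}\int\frac{|m^{k+1}|^2}{\rho^{k+1}}+\mathcal G_{k+1}\le\mathcal G_k. \tag{2.4}
$$

We work on intervals and on the wedges
$$
\Omega_\theta=\{(r\cos\varphi,r\sin\varphi,x_3):0<r<4,\ 0<\varphi<\theta,\ |x_3|<60\},
$$
where $\theta=\pi/n$ and $n\ge7$ is an integer. The first competitor is an implicit heat step. The estimate for it is a resolvent form of the concavity of entropy power [17].

**Lemma 1 (Diffusion).** *Let $\Omega$ be an interval or $\Omega_\theta$. Let $\mathcal I(\mu)<\infty$ and $s>0$, and let $\tilde\rho-s\Delta\tilde\rho=\mu$ with Neumann conditions. Then $(\tilde\rho,-s\nabla\tilde\rho)$ is a competitor from $\mu$ with $\int|m|^2/\tilde\rho=s^2\mathcal I(\tilde\rho)$, and*
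$$
\mathcal I(\tilde\rho)+\frac{2s}{d}\,\mathcal I(\tilde\rho)^2\le\mathcal I(\mu).
$$

*Proof.* Only the inequality needs proof. For $\Omega_\theta$, reflect evenly across the flat faces and normalize the mass. This preserves $\mathcal I$ and the equation, and replaces the domain by the product of a disc and a circle. So we may assume that the boundary is smooth and convex. Approximating $\sqrt\mu$ in $H^1$ and using the lower semicontinuity of $\mathcal I$, we may also assume that $\mu$ is smooth and positive.

Put $u=\log\tilde\rho$, so that $\partial_\nu u=0$. Then
$$
\mathcal I(\mu)\ge\int\big(2\nabla\mu\cdot\nabla u-\mu|\nabla u|^2\big)
=\mathcal I(\tilde\rho)-s\int\nabla\tilde\rho\cdot\nabla(2\Delta u+|\nabla u|^2).
$$
By Bochner's identity, the last integrand equals $\nabla\cdot(\tilde\rho\nabla|\nabla u|^2)-2\tilde\rho|D^2u|^2$. Convexity of the boundary gives $\partial_\nu|\nabla u|^2\le0$. Finally,
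$$
\int\tilde\rho|D^2u|^2\ge\frac1d\Big(\int\tilde\rho\Delta u\Big)^2=\frac1d\,\mathcal I(\tilde\rho)^2.\qquad\square
$$

The second competitor is an implicit transport step. We call a smooth field $\xi$ on $\overline\Omega$ *tangent* if its flow $\Phi_t$ maps $\Omega$ onto itself. For $\ell\le1$ we write
$$
\|\xi\|_\ell=\sup\big(|\xi|+|D\xi|+\ell|D^2\xi|\big),\qquad J(\rho)=\ell^2\mathcal I(\rho).
$$

**Lemma 2 (Transport).** *Let $\xi$ be tangent with $\|\xi\|_\ell\le M$, and let $\mathcal I(\mu)<\infty$. There is $C=C(M,d)$ such that, for $0<\delta\le1/C$, the density*
$$
\tilde\rho=\int_0^\infty e^{-s}(\Phi_{\delta s})_\#\mu\,ds
$$
*and the flux $\delta\tilde\rho\xi$ form a competitor from $\mu$, and*
$$
J(\tilde\rho)\le J(\mu)+C\delta(1+J(\mu)),\qquad
\|\tilde\rho-\mu\|_{L^1}^2\le\int\frac{(\tilde\rho-\mu)^2}{\tilde\rho}\le C\frac{\delta^2}{\ell^2}(1+J(\mu)).
$$

*Proof.* The constraint follows by integration by parts in $s$. For $\mu_t=(\Phi_t)_\#\mu$ we have
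$$
(\nabla\log\mu_t)\circ\Phi_t=D\Phi_t^{-T}\big(\nabla\log\mu-\nabla\log\det D\Phi_t\big)\qquad\mu\text{-a.e.}
$$
Moreover $|D\Phi_t^{-1}|\le e^{Mt}$ and $\ell|\nabla\log\det D\Phi_t|\le Cte^{Mt}$. Hence $1+J(\mu_t)\le e^{Ct}(1+J(\mu))$. Convexity of $\mathcal I$ now gives the first estimate. The second follows from the Cauchy–Schwarz inequality and the identity $\mu-\tilde\rho=\delta(\xi\cdot\nabla\tilde\rho+\tilde\rho\,\nabla\cdot\xi)$. $\square$

## 3. 1D problem: pinning at an endpoint

Let $\Omega=(0,1)$ and $V(x)=-fx$. The fully discrete scheme of [14] uses cell centers $x_j=(j-\frac12)\Delta x$ and positive values $\rho_j$, which we identify with the measure $\sum_j\rho_j\Delta x\,\delta_{x_j}$. It minimizes
$$
\sum_j\frac{2m_{j+1/2}^2}{\rho_j+\rho_{j+1}}\Delta x+\beta^{-2}\tau^2\mathcal I_\Delta(\rho)+2\tau\mathcal E(\rho),\qquad
\mathcal I_\Delta(\rho)=\sum_j\Big(\log\frac{\rho_{j+1}}{\rho_j}\Big)^2\frac{\rho_j+\rho_{j+1}}{2\Delta x}, \tag{3.1}
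$$
subject to $(\rho_j-\rho_j^k)\Delta x+m_{j+1/2}-m_{j-1/2}=0$ and zero boundary fluxes.

**Theorem 3 (Pinning at an endpoint).** *There are absolute constants $K\ge3$ and $c>0$ with the following property. If $0<f\le1/(400K)$, $\ell\le c$ and $\tau\le c\ell$, then*
$$
\mathcal W_1(\rho^k,\delta_0)\le K\ell\qquad\text{for all }k\ge0
$$
*in each of these cases:*

(i) *the scheme (1.3) started from $\delta_0$;*

(ii) *the scheme (1.3), or the JKO scheme for $\mathcal G$, started from $\rho^0\propto e^{-x^2/(8\ell^2)}$;*

(iii) *the scheme (3.1) with $\Delta x\le c\ell$, started from the normalized samples of this Gaussian.*

*The gradient flow of $\mathcal E$ from $\delta_0$ is $\delta_{\min(ft,1)}$. The flows from the data in (ii) and (iii) stay within $O(\ell)$ of it in $\mathcal W_2$.*

The last two assertions follow from (2.2) and contraction. For the rest of this section we measure length and energy in units of $\ell$. The interval becomes $(0,R)$ with $R=1/\ell$, and a step minimizes
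$$
\frac1{2h}\int\frac{m^2}{\rho}+G(\rho),\qquad G=\mathcal I+P,\qquad P=w-f\bar x,\qquad h=\frac\tau\ell .
$$
Here $\bar x=\int x\,d\rho$. We must prove $\bar x_k\le K$ when $R$ is large and $h$ is small.

Let $F$ be the distribution function of a density $\rho$, and let $\sigma^2=\int x^2\rho$. Since $\int(2F-1)_+^2\rho=1/6$,
$$
w=\int F(1-F)\,dx=\int x(2F-1)\rho\,dx\le\frac{\sigma}{\sqrt6}. \tag{3.2}
$$

### 3.1. The energy gap

**Lemma 4.** *There is an absolute constant $K\ge3$ such that, for $R\ge1$, every density with $\mathcal I+w\le1.22$ has $\bar x\le K-1$ or $\bar x\ge R-K+1$.*

*Proof.* The Cauchy–Schwarz inequality and an integration by parts give
$$
\frac{\pi^2}{64}=\Big(\int\sqrt{F(1-F)}\,\rho\Big)^2\le w\int\rho^2,
$$
$$
\int\rho^2=\frac{\rho(0)+\rho(R)}2+\int\big(\tfrac12-F\big)\rho'\le\frac{\rho(0)+\rho(R)}2+\sqrt{\mathcal I/12}.
$$
By the arithmetic–geometric mean inequality, $w\sqrt{\mathcal I}\le2(1.22/3)^{3/2}<0.519$. Thus $w\sqrt{\mathcal I/12}<0.15$, whereas $\pi^2/64>0.154$. Since $w\le1.22$, one endpoint value exceeds $0.003$. By symmetry we may suppose that it is $\rho(0)$.

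We have $|\sqrt{\rho(x)}-\sqrt{\rho(0)}|\le\frac12\sqrt{1.22\,x}$, so $[0,1]$ has mass at least some absolute constant $p>0$. Therefore $2w\ge p(\bar x-1)$, which bounds $\bar x$. $\square$

We fix this $K$ and let $f\le1/(400K)$.

**Lemma 5 (Trapping).** *Let $h\le1$ and $R>2K+2$. Suppose the numbers $e_k\ge0$ and $y_k$ satisfy*
$$
\frac{(y_{k+1}-y_k)^2}{2h}+e_{k+1}-fy_{k+1}\le e_k-fy_k,
$$
*and that $e_k\le1.215$ implies $y_k\notin(K,R-K)$. If $y_j\le K$ and $e_j-fy_j\le1.21$, then $y_k\le K$ for all $k\ge j$.*

*Proof.* Suppose $k\ge j$ and $y_k\le K$, and put $D=y_{k+1}-y_k$. Then
$$
\tfrac12D^2-fD+e_{k+1}\le1.21+fK.
$$
Hence $D<2$ and $e_{k+1}\le1.21+fK+f^2/2\le1.215$. Since $y_{k+1}<R-K$, we get $y_{k+1}\le K$. $\square$

By (2.3), (2.4) and Lemma 4, this lemma applies to (1.3) with $e_k=(\mathcal I+w)(\rho^k)$ and $y_k=\bar x_k$.

### 3.2. Entering the well

The datum $\delta_0$ has infinite Fisher information. We show that its energy falls below $1.21$ before its mass can leave the endpoint.

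**Lemma 6.** *Let $R\ge1$, $\Lambda\ge\max(\mathcal I(\mu),1/3)$ and $0\le b\le1/(2\sqrt\Lambda)$. There is a competitor $(\tilde\rho,m)$ from $\mu$ such that $\int m^2/\tilde\rho\le b^2$ and*
$$
G(\tilde\rho)\le\Lambda+P(\mu)-b\big(2\Lambda^{3/2}-0.58-C_0b\Lambda^2\big),
$$
*where $C_0$ is an absolute constant.*

*Proof.* The case $b=0$ is trivial. Otherwise apply Lemma 1 with $s=b/\sqrt\Lambda$, which gives the bound on the flux. Put $z=2s\Lambda\le1$ and $Y=\Lambda(1-z+2z^2)$. Then $Y+2sY^2\ge\Lambda$, so
$$
\mathcal I(\tilde\rho)\le Y=\Lambda-2b\Lambda^{3/2}+8b^2\Lambda^2.
$$
The distribution functions of $\tilde\rho$ and $\mu$ satisfy $\tilde F-F=s\tilde\rho'$. Since $\int(1-2\tilde F)^2\tilde\rho=1/3$,
$$
w(\tilde\rho)-w(\mu)=s\int(1-2\tilde F)\tilde\rho'+s^2\int(\tilde\rho')^2\le\frac b{\sqrt3}+b^2\|\tilde\rho\|_\infty.
$$
To conclude, note that $\|\tilde\rho\|_\infty\le1+\sqrt\Lambda$, that the mean changes by at most $b$, and that $1/\sqrt3+f<0.58$. $\square$

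**Lemma 7.** *If $R\ge1$, $h$ is smaller than an absolute constant and $\rho^0=\delta_0$, then some iterate has $G(\rho^k)\le1.21$ and $\bar x_k\le2$.*

*Proof.* Write
$$
G_k=G(\rho^k),\qquad a_k=\Big(\int\frac{(m^k)^2}{\rho^k}\Big)^{1/2},\qquad S_k=\sum_{j\le k}a_j,\qquad Q_k=\Big(\sum_{j\le k}a_j^2\Big)^{1/2}.
$$

We first bound the displacement. Test the first step with $\rho\propto e^{-x/h^{1/4}}$, whose flux is $1-F\le h^{1/4}\rho$. Together with (2.4), this gives
$$
\frac{Q_k^2}{2h}+G_k\le2h^{-1/2}\qquad(k\ge1).
$$
Since $G_k\ge-f(\bar x_{k-1}+Q_k)$, we have
$$
Q_k\le3h^{1/4}\qquad\text{whenever }\bar x_{k-1}\le2. \tag{3.3}
$$
Testing the constraint with $x^2$ gives $\sigma_{k+1}^2-\sigma_k^2\le2\sigma_{k+1}a_{k+1}$, that is, $\sigma_{k+1}\le a_{k+1}+(a_{k+1}^2+\sigma_k^2)^{1/2}$. By induction,
$$
\bar x_k\le\sigma_k\le S_k+Q_k. \tag{3.4}
$$

Next we compare the energy with
$$
B(s)=\frac{\alpha}{s^2}+\frac s2,\qquad\alpha=1.024.
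$$
This function is convex, with minimum $B(1.6)=1.2$. Fix $\eta\in(0,1/4]$ with $16C_0\eta\le0.01$, and define
$$
s_1=\tfrac12h^{1/4},\qquad s_{k+1}=s_k+\min(a_{k+1},\eta s_k).
$$
We consider indices up to and including the first one with $s_k>1.6$, if there is one.

As long as the bound in (3.3) holds, a step with $a_{k+1}>\eta s_k$ requires $s_k<3h^{1/4}/\eta$, and it multiplies $s_k$ by $1+\eta$. The number of such steps is therefore bounded by an absolute constant, and each has length at most $3h^{1/4}$. Using (3.3) and (3.4) inductively, we obtain for all indices under consideration
$$
a_k\le3h^{1/4},\qquad \bar x_k\le\sigma_k\le s_k+Ch^{1/4}\le2. \tag{3.5}
$$

We claim that $G_k\le B(s_k)$. This is true for $k=1$. Assume it for some $k$ with $s=s_k\le1.6$, and put
$$
b=s_{k+1}-s,\qquad\Lambda=B(s)-P(\rho^k)\ge\mathcal I(\rho^k).
$$
By (3.2) and (3.5),
$$
\frac13\le\frac\alpha{s^2}+0.09s-Ch^{1/4}\le\Lambda\le\frac4{s^2}.
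$$
Since $b\le\eta s$, Lemma 6 applies. Its competitor has kinetic cost no larger than that of the minimizer, because $b\le a_{k+1}$. Hence
$$
G_{k+1}\le B(s)-b\big(2\Lambda^{3/2}-0.58-C_0b\Lambda^2\big).
$$
Bound $\Lambda^{3/2}$ from below by its tangent at $\alpha/s^2$. As $2\alpha^{3/2}-2\alpha>0.02$, the bracket is at least
$$
\frac{2\alpha^{3/2}-0.01-Ch^{1/4}}{s^3}+0.27-0.58\ \ge\ \frac{2\alpha}{s^3}-\frac12=-B'(s).
$$
Thus $G_{k+1}\le B(s)+bB'(s)\le B(s_{k+1})$, which proves the claim.

If $s_k$ ever exceeds $1.6$, then at the first such index $G_k\le1.2+Ch^{1/4}$, and we are done. Otherwise (3.5) holds for all $k$. Suppose that $G_k>1.21$ for all $k$. Then (3.2) gives $0.55\le\mathcal I(\rho^k)\le3h^{-1/2}$. Lemma 6 with $\Lambda=\mathcal I(\rho^k)$ and $b=h/10$ yields
$$
G_{k+1}\le G_k+\frac{b^2}{2h}-b(0.8-0.58)\le G_k-\frac h{100}.
$$
This contradicts $G_k\ge-fR$. $\square$

*Proof of Theorem 3(i), (ii).* Case (i) follows from Lemmas 7 and 5.

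In case (ii), the rescaled datum is proportional to $e^{-x^2/8}$. As $R\to\infty$, we have $\mathcal I\to1/4$ and $\sigma\to2$. By (3.2), $G(\rho^0)<1.1$ and $\bar x_0\le3$ for large $R$, so Lemma 5 applies from $k=0$. It applies equally to the JKO scheme for $\mathcal G$, since $\mathcal W_2$ also dominates the change of the mean. $\square$

### 3.3. Full discretization

*Proof of Theorem 3(iii).* In the rescaled variables $\Delta x\le c$. Let $\rho^\sharp$ be the piecewise linear interpolant of $(\rho_j)$, extended by constants on the two boundary half cells. It has mass one and lies within $\Delta x$ of the grid measure in $\mathcal W_1$. So $w$ and $\bar x$ change by at most $\Delta x$. Since the logarithmic mean is at most the arithmetic mean,
$$
\mathcal I(\rho^\sharp)=\sum_j\frac{(\rho_{j+1}-\rho_j)(\log\rho_{j+1}-\log\rho_j)}{\Delta x}\le\mathcal I_\Delta(\rho).
$$
For $c\le0.005$, Lemma 4 therefore shows that $\mathcal I_\Delta+w\le1.215$ implies $\bar x\notin(K,R-K)$.

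Summation by parts gives $\bar x_{k+1}-\bar x_k=\sum_jm_{j+1/2}\Delta x$. By the Cauchy–Schwarz inequality, the square of this number is at most the first sum in (3.1). The initial bounds from case (ii) persist for small $c$, by convergence of Riemann sums. Lemma 5 with $e_k=(\mathcal I_\Delta+w)(\rho^k)$ completes the proof. $\square$

**Remark (Inexact solvers and the exact distance).** Case (iii) uses only that each output is feasible and has objective no larger than that of $(\rho^k,0)$. It therefore covers any solver with this property. Case (ii) shows that replacing the one step metric by $\mathcal W_2$ does not remove the pinning.

## 4. 3D problem: smooth initial data

We now let the equation create the cluster. The drift first drives all mass to the edge $\{r=0\}$ of $\Omega_\theta$. It then carries the mass along the edge into a region where it should detach.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
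$$
\zeta(z)=\chi(z-40),\qquad q(z)=\int_0^z\big(1-\chi(|s|-50)\big)ds,
$$
and define
$$
V=-q(x_3)+U,\qquad U=4\big(1-\zeta(x_3)\big)x_1+\zeta(x_3)\Big(\frac{x_2}{\theta}-\frac{x_1}{16}\Big). \tag{4.1}
$$

**Theorem 8 (Non-convergence for smooth data).** *For every $\beta_0>0$ there are $\theta=\pi/n$ and $C$ such that the following holds on $\Omega_\theta$ with the potential (4.1). Let $\rho^0$ be a probability density supported in $\{|x|\le1\}$ with $\mathcal I(\rho^0)<\infty$, and let $y_0=\int x_3\rho^0$.*

(i) *There is $\ell_0>0$ such that, if $\beta\le\beta_0$ and $\ell\le\ell_0$, the iterates of (1.3) satisfy*
$$
\mathcal W_1\big(\rho^k,\delta_{(0,0,y_0+t_k)}\big)\le C\ell^{1/2}\qquad\text{for }18\le t_k\le45.
$$

(ii) *At time $45$, the gradient flow $\varrho$ from $\rho^0$ is a Dirac mass at distance at least $3/16$ from the $x_3$-axis.*

*In particular, for every fixed $\beta\le\beta_0$,*
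$$
\liminf_{\tau\to0}\ \mathcal W_1\big(\rho^{\lfloor45/\tau\rfloor},\varrho(45)\big)\ge\frac3{16}.
$$

The angle is chosen at the end of the proof. Accordingly, **constants $C$ in this section may depend on $\beta_0$, but not on $\theta$ or $\rho^0$.** Constants $C_\theta$ may also depend on $\theta$. We always take $\ell$ small in terms of $\beta_0$, $\theta$ and $\rho^0$. Note that $\tau=2\beta^2\ell^3\le C\ell^3$.

Since $0\le x_2\le\theta r$ on $\Omega_\theta$, we have
$$
\begin{gathered}
-r/16\le U\le4r,\qquad|\partial_3U|\le Cr,\qquad|\partial_rV|\le4,\\
V=4x_1-x_3\quad\text{and}\quad\partial_rV\ge3\qquad\text{on }\{|x_3|\le40\}.
\end{gathered} \tag{4.2}
$$
Write $m^k=\tau\rho^kv^k$ and
$$
A_k=\int|v^k|^2\rho^k,\qquad J_k=J(\rho^k),\qquad\omega_k=\ell(1+A_k+J_k).
$$
We have $|\mathcal E|\le C$ and $\varepsilon\mathcal I(\rho^0)\le1$, so (2.4) gives
$$
|\mathcal G_k|\le C,\qquad\tau\sum_{k\ge1}A_k\le C. \tag{4.3}
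$$

### 4.1. Estimates uniform in the angle

**Lemma 9 (Weak form).** *If $\nabla\psi$ is tangent and $\|\nabla\psi\|_\ell\le M$, then*
$$
\Big|\int\psi\,(\rho^{k+1}-\rho^k)+\tau\int\rho^{k+1}\nabla\psi\cdot\nabla(V+W*\rho^{k+1})\Big|\le C(M,\beta_0)\,\tau\omega_{k+1}. \tag{4.4}
$$

*Proof.* We drop the index $k+1$. Let $\xi=\pm\nabla\psi$ and $\delta=\tau/\ell\le C\ell^2$. Apply Lemma 2 to $\rho$ to obtain $\tilde\rho$, and put $\Theta=\int(\tilde\rho-\rho)^2/\tilde\rho$. For $0\le s<1$, the pair
$$
\rho_s=(1-s)\rho+s\tilde\rho,\qquad m_s=\tau\rho v+s\delta\tilde\rho\xi
$$
is a competitor from $\rho^k$. Subadditivity of $(\rho,m)\mapsto|m|^2/\rho$ gives
$$
\int\frac{|m_s|^2}{\rho_s}\le\frac1{1-s}\int\rho|\tau v+s\delta\xi|^2+s\delta^2M^2\Theta,
$$
with equality at $s=0$. Use minimality and the convexity of $\mathcal I$, divide by $s\delta$, and let $s\downarrow0$. This yields
$$
0\le\int\rho v\cdot\xi+\int\tilde\rho\,\xi\cdot\nabla(V+W*\rho)+\frac{\tau A}{2\delta}+\frac{\delta M^2\Theta}{2\tau}+\frac\ell\delta\big(J(\tilde\rho)-J\big).
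$$
By Lemma 2, $\Theta\le C\ell^2(1+J)$, and the last three terms are at most $C\omega$.

Now replace $\tilde\rho$ by $\rho$ in the second integral. Since $|\nabla W*\rho|\le1$, the interaction part changes by at most $M\sqrt\Theta\le C\omega$. By (2.3), the potential part changes by at most $C_\theta\delta\le\ell$. Using both signs of $\xi$, we get
$$
\Big|\int\rho\,\nabla\psi\cdot\big(v+\nabla(V+W*\rho)\big)\Big|\le C\omega.
$$
Together with the constraint, this is (4.4). $\square$

**Lemma 10 (Fisher information bound).** *For all $k\ge0$,*
$$
\tau J_k\le\mathcal G_k-\mathcal G_{k+1}+\tau\Big(9+\int|\nabla V|^2\rho^k\Big).
$$

*Proof.* Apply Lemma 1 to $\rho^k$ with $s=\tau\ell$, and write $\tilde J=J(\tilde\rho)$. The competitor has $\int|m|^2/\tilde\rho=\tau^2\tilde J$. Test its constraint with $V+\frac12W*(\tilde\rho+\rho^k)$ and with $|\nabla V|^2$. This gives
$$
\mathcal E(\tilde\rho)-\mathcal E(\rho^k)\le\tau\sqrt{\tilde J}\,\big(1+\|\nabla V\|_{L^2(\tilde\rho)}\big),\qquad
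\int|\nabla V|^2(\tilde\rho-\rho^k)\le C_\theta\tau\sqrt{\tilde J}\le1+\tilde J.
$$
By minimality and Young's inequality,
$$
\mathcal G_k-\mathcal G_{k+1}\ge\ell(J_k-\tilde J)-\tau\Big(2\tilde J+2+\int|\nabla V|^2\rho^k\Big).
$$
Lemma 1 states that $J_k-\tilde J\ge\frac{2\tau}{3\ell}\tilde J^2$. Since $\tau\le\ell/2$, it follows that
$$
\ell(J_k-\tilde J)\ge\tau\big(J_k-\tilde J+\tilde J^2/3\big).
$$
We conclude with $\tilde J^2/3-3\tilde J-2\ge-9$. $\square$

### 4.2. Concentration on the edge

Define
$$
\bar r(\rho)=\int r\,d\rho,\qquad Z=\varepsilon\mathcal I+w+\bar r,\qquad y_k=\int q(x_3)\rho^k,\qquad N=\lfloor18/\tau\rfloor.
$$
A subscript $k$ on $\bar r$ or $Z$ denotes evaluation at $\rho^k$.

**Proposition 11.** *There is an index $k_0$ with $17\le t_{k_0}\le18$ such that $Z_{k_0}\le C\ell$ and $|y_{k_0}-y_0-t_{k_0}|\le C\ell$.*

*Proof.* We apply (4.4) to three moving test functions, using the identity
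$$
\int\psi_{k+1}\rho^{k+1}-\int\psi_k\rho^k=\int(\psi_{k+1}-\psi_k)\rho^{k+1}+\int\psi_k(\rho^{k+1}-\rho^k).
$$
Each test function depends only on $r$ or only on $x_3$, and is constant near each end of the range of that variable. Its gradient is therefore tangent. In each case $\|\nabla\psi_k\|_\ell\le C$.

*Step 1: confinement.* Take $\psi_k=\chi(|x_3|-1-2t_k)$ for $k\le N$. On the support of $\nabla\psi_k$ we have $|\partial_3(V+W*\rho^{k+1})|\le2$. Also $\psi_{k+1}-\psi_k\le-2\tau|\nabla\psi_k|+C\tau^2$. Since $\psi_0=0$ on the support of $\rho^0$, summation gives
$$
\rho^k\big(\{|x_3|\ge2+2t_k\}\big)\le C\tau\sum_{j=1}^N\omega_j.
$$
By Lemma 10 and (4.3), the right side is at most $C_\theta\ell$. Then (4.2) gives $\int|\nabla V|^2\rho^k\le17+C_\theta\ell\le18$ for $k\le N$. A second application of Lemma 10 removes the dependence on $\theta$:
$$
\tau\sum_{j=1}^N\omega_j\le C\ell,\qquad\rho^k\big(\{|x_3|\ge2+2t_k\}\big)\le C\ell\quad(k\le N). \tag{4.5}
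$$
Now take $\psi=q(x_3)$ in (4.4). By (4.2), (4.5) and the identity $\int\rho\,\partial_3W*\rho=0$, we obtain $|y_k-y_0-t_k|\le C\ell$ for $k\le N$.

*Step 2: radial collapse.* Let $\Psi$ vanish on $(-\infty,\ell]$ and satisfy $\Psi''(u)=\chi(u/\ell-1)$. Then
$$
0\le\Psi''\le1,\qquad|\Psi'''|\le C/\ell,\qquad(u-2\ell)_+\le\Psi'(u)\le u_+.
$$
Define $\hat\Psi$ by $\hat\Psi(0)=0$ and $\hat\Psi'(u)=\Psi'(u)(1-\chi(u-1))$. Take $\psi_k=\hat\Psi\big(r-(1-t_k)_+\big)$.

We have $\psi_{k+1}-\psi_k\le\tau\partial_r\psi_k+C\tau^2$. On the other hand, $\partial_r(V+W*\rho^{k+1})$ is at least $2$ outside a set of mass $C\ell$, and it is bounded by $5$ in absolute value. Summing (4.4), we find
$$
\int\psi_k\rho^k+\tau\sum_{j<k}\int\partial_r\psi_j\,\rho^{j+1}\le C\ell\qquad(k\le N).
$$
Let $k_1=\lceil1/\tau\rceil$. Since $r\le2\ell+\hat\Psi'(r)+16\hat\Psi(r)$ on $[0,4]$, it follows that
$$
\tau\sum_{k_1<k\le N}\bar r_k\le C\ell. \tag{4.6}
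$$

*Step 3: axial collapse.* For $k_1\le k\le N$, put
$$
g_k(u)=\Psi\big(|u|-\tfrac14(17-t_k)_+\big),\qquad L_k=\min_{c\in\mathbb R}\int g_k\big(q(x_3)-c\big)\rho^k.
$$
Choose a minimizer $c_k$ in the range of $q$. Taking $c=0$ and using (4.5) and $3\tau\le\ell$, we see that $L_{k_1}\le C\ell$.

Fix $k<N$, and write $\rho=\rho^{k+1}$ and $\eta(x)=g_k'(q(x_3)-c_k)$. The function $\eta$ is bounded, and it is nondecreasing and $1$-Lipschitz in $x_3$. Minimality of $c_k$ gives $\int\eta\rho^k=0$, so $|\int\eta\rho|\le\tau\sqrt{A_{k+1}}\le\omega_{k+1}$. From $|x_3-x_3'|\ge|x-x'|-r(x)-r(x')$ we deduce
$$
\begin{aligned}
\int\rho\,\eta\,\partial_3W*\rho
&=\frac12\iint\frac{|x_3-x_3'|}{|x-x'|}\,|\eta(x)-\eta(x')|\,d\rho\,d\rho\\
&\ge\frac12\iint|\eta(x)-\eta(x')|\,d\rho\,d\rho-\bar r_{k+1}
\ \ge\ \frac12\int|\eta|\rho-\bar r_{k+1}-\omega_{k+1}.
\end{aligned}
$$
Outside a set of mass $C\ell$, we have $q'=1$ and $\partial_3V=-1$. Also $g_{k+1}-g_k\le\frac\tau4|g_k'|+\tau^2$. Use $c_k$ as a trial value in $L_{k+1}$, and apply (4.4) to $g_k(q(x_3)-c_k)$. This gives
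$$
L_{k+1}-L_k+\frac\tau4\int|\eta|\rho^{k+1}\le\tau\bar r_{k+1}+C\tau\omega_{k+1}. \tag{4.7}
$$
For $t_k\ge17$ we have $|\eta|\ge|q-c_k|-2\ell$, and therefore
$$
w(\rho^{k+1})\le\int|x-(0,0,c_k)|\,\rho^{k+1}\le\bar r_{k+1}+\int|\eta|\rho^{k+1}+C\ell.
$$
Sum (4.7), and use (4.5), (4.6) and $\varepsilon\mathcal I(\rho^k)\le\omega_k$. The average of $Z_{k+1}$ over the indices with $t_k\ge17$ and $k<N$ is then at most $C\ell$. One of these indices gives $k_0=k+1$. $\square$

### 4.3. The energy in a moving frame

Let $\xi_0=(0,0,q'(x_3))$, which is a tangent field. We remove the axial drift from the energy by setting
$$
\mathcal F(\rho)=\varepsilon\mathcal I(\rho)+w(\rho)+\int\Big(U+\frac\tau2(1-|\xi_0|^2)\Big)\rho,\qquad\mathcal F_k=\mathcal F(\rho^k).
$$
By (4.2), $\mathcal F\le4Z+\tau$. The next lemma shows that $\mathcal F$ has a well at the edge, whose width in units of $\ell$ grows as $\theta\to0$.

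**Lemma 12 (Coercivity).** *If $\bar r(\rho)\le\theta^{-1/2}\ell$, then $\mathcal F(\rho)\ge Z(\rho)/16-8\ell$.*

*Proof.* We may assume $\mathcal I(\rho)<\infty$. Since $\int|x-x'|\,d\rho(x')\ge r(x)-\bar r$, we have $\int_{r>2\bar r}r\rho\le4w$. Hence
$$
\int_{r>2\bar r}\Big(U-\frac r{16}\Big)\rho\ge-\frac18\int_{r>2\bar r}r\rho\ge-\frac w2.
$$
The mean of $\sin\varphi/\theta$ over $(0,\theta)$ is $\kappa=(1-\cos\theta)/\theta^2\ge1/3$. So we can write $\sin\varphi/\theta=\kappa+p'(\varphi)$, with $p(0)=p(\theta)=0$ and $|p|\le\theta$. By (4.1), $U\ge r/16+\zeta rp'(\varphi)$. Integration by parts in $\varphi$ gives
$$
\int_{r\le2\bar r}\Big(U-\frac r{16}\Big)\rho\ge-\int_{r\le2\bar r}\zeta r\,p\,\partial_\varphi\rho
\ge-4\theta\bar r^2\sqrt{\mathcal I}\ge-\frac{\varepsilon\mathcal I}2-\frac{8\theta^2\bar r^4}{\varepsilon}.
$$
By assumption $\theta^2\bar r^4/\varepsilon\le\ell$. Adding the two estimates proves the lemma. $\square$

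**Lemma 13 (Energy inequality).** *For all $k\ge0$,*
$$
\mathcal F_{k+1}+\frac\tau2\int|v^{k+1}-\xi_0|^2\rho^{k+1}\le\mathcal F_k+C\tau(\ell+Z_k).
$$

*Proof.* Every competitor $(\rho,\tau\rho v)$ from $\rho^k$ satisfies $\int q\rho=y_k+\tau\int\rho v\cdot\xi_0$. Its objective therefore equals
$$
\frac\tau2\int|v-\xi_0|^2\rho+\mathcal F(\rho)-y_k-\frac\tau2.
$$
Take the competitor of Lemma 2 with $\xi=\xi_0$ and $\delta=\tau$, for which $v=\xi_0$. The left side of the claimed inequality is then at most $\mathcal F(\tilde\rho)$.

We compare $\mathcal F(\tilde\rho)$ with $\mathcal F_k$ term by term. The Fisher term increases by at most $C\tau\ell(1+J_k)$. The flow of $\xi_0$ preserves $r$, so by (4.2) the linear term increases by at most $C\tau\bar r_k+C\tau^2$. Finally,
$$
w(\tilde\rho)-w(\rho^k)=\frac\tau2\int\tilde\rho\,\xi_0\cdot\nabla W*(\tilde\rho+\rho^k)
\le\tau\int\rho^k\xi_0\cdot\nabla W*\rho^k+2\tau\|\tilde\rho-\rho^k\|_{L^1}.
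$$
By symmetrization, the last integral is at most $\mathrm{Lip}(\xi_0)\,w(\rho^k)$. By Lemma 2, $\|\tilde\rho-\rho^k\|_{L^1}\le C\ell(1+J_k)$. Since $\ell J_k\le Z_k$, the lemma follows. $\square$

### 4.4. The two limits

*Proof of Theorem 8(i).* Suppose that $\bar r_j\le\theta^{-1/2}\ell$ for $k_0\le j\le k$, where $t_k\le45$. For these $j$, Lemmas 12 and 13 give
$$
\ell+Z_j\le16(\mathcal F_j+9\ell),\qquad\mathcal F_{j+1}+9\ell\le(1+C\tau)(\mathcal F_j+9\ell).
$$
Proposition 11 gives $\mathcal F_{k_0}\le C\ell$. Hence $Z_k\le C_*\ell$, with $C_*$ depending only on $\beta_0$. We enlarge $C_*$ so that it also exceeds the constant in Proposition 11. By (2.3) and (4.3),
$$
\bar r_{k+1}\le\bar r_k+C\sqrt\tau\le(C_*+1)\ell.
$$
**Choose $n$ so that $\theta^{-1/2}\ge C_*+1$.** The hypothesis then holds at $k_0$, and it propagates from $k$ to $k+1$. Summing Lemma 13 as well, we obtain for $t_{k_0}\le t_k\le45$
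$$
Z_k\le C\ell,\qquad\tau\sum_{k_0<j\le k}\int|v^j-\xi_0|^2\rho^j\le C\ell. \tag{4.8}
$$

It remains to locate the cluster. We have $\int|q-y_k|\rho^k\le2w(\rho^k)$, and $q(z)=z$ for $|z|\le50$. Therefore, whenever $|y_k|\le49$,
$$
\rho^k(\{|x_3|>50\})+\mathcal W_1\big(\rho^k,\delta_{(0,0,y_k)}\big)\le C\big(w(\rho^k)+\bar r_k\big). \tag{4.9}
$$
Moreover, $|y_{k+1}-y_k|\le C\sqrt\tau$, and
$$
y_{k+1}-y_k=\tau\int|\xi_0|^2\rho^{k+1}+\tau\int(v^{k+1}-\xi_0)\cdot\xi_0\,\rho^{k+1}.
$$
While $|y_k|\le48$, the first term is $\tau(1+O(\ell))$ by (4.8) and (4.9). The second terms sum to $O(\ell^{1/2})$ by (4.8). Since $|y_0+t_k|\le46$, induction gives $|y_k-y_0-t_k|\le C\ell^{1/2}$ up to time $45$. Now (4.9) proves (i). $\square$

*Proof of Theorem 8(ii).* We first show that the gradient flow concentrates. Let $\rho^k$ now denote the iterates of (1.2), and put
$$
A_k=\tau^{-2}\mathcal W_2^2(\rho^k,\rho^{k-1}),\qquad\ell=\tau^{1/3},\qquad\omega_k=\ell(1+A_k).
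$$
Let $\gamma$ be an optimal plan between $\rho^{k+1}$ and $\rho^k$. Varying $\rho^{k+1}$ along the flow of a tangent field $\xi$, as in [13], gives
$$
\int\xi(x)\cdot(x-x')\,d\gamma+\tau\int\xi\cdot(\nabla V+\nabla W*\rho^{k+1})\,d\rho^{k+1}=0,
$$
with the convention $\nabla W(0)=0$. Taylor's formula then yields (4.4). We also have $\tau\sum_{k\le N}\omega_k\le C\ell$ and $\mathcal W_1(\rho^{k+1},\rho^k)\le\tau\sqrt{A_{k+1}}$.

Steps 1–3 of Proposition 11 need only these three facts to bound $w$, $\bar r$ and $y_k$. Using (4.9) and letting $\tau\to0$ along a subsequence, we find $t_*\in[17,18]$ such that
$$
\varrho(t_*)=\delta_{(0,0,y_0+t_*)}.
$$

Starting from this point at time $t_*$, solve
$$
\dot X_1=\Big(\frac{65}{16}\zeta(X_3)-4\Big)_+,\qquad X_2=0,\qquad\dot X_3=1+\frac{65}{16}\zeta'(X_3)X_1.
$$
Then $\dot X_3\ge1$, with equality when $X_3\notin[40,41]$. Up to time $45$ we thus have $y_0+t\le X_3\le47$ and $0\le X_1<4$. Along this curve,
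$$
\dot X+\nabla V(X)=\Big(\big(4-\tfrac{65}{16}\zeta(X_3)\big)_+,\ \zeta(X_3)/\theta,\ 0\Big).
$$
Since $\zeta(X_3)$ is nondecreasing in time, the first component is positive only while $X_1=0$. As $x_1,x_2\ge0$ on $\overline{\Omega}_\theta$, condition (2.2) holds. By uniqueness, $\varrho(t)=\delta_{X(t)}$ on $[t_*,45]$.

For $t\ge42$ we have $X_3\ge41$, and so $\dot X_1=1/16$. Hence $X_1(45)\ge3/16$. $\square$

**Remark (Dependence on $\beta$).** For $a>0$, the scheme (1.3) with data $(a\mathcal E,\tau,\beta)$ coincides with the scheme with data $(\mathcal E,a\tau,a\beta)$. The single wedge obtained for $\beta_0=1$ therefore gives a counterexample for every fixed $\beta$, with energy $\mathcal E/\beta$ and final time $45\beta$.

## 5. Discussion

The consistency of (1.3) does not extend to a convergence theorem for all geodesically semiconvex energies on bounded convex domains, even for smooth initial data. In both examples, the regularization acts on concentrated mass as an adhesive force at the boundary, and this force survives as $\tau\to0$. This does not conflict with the truncation error computed in [14], which presupposes a smooth positive solution.

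Our proofs use the corner of $W$ at the origin, and Theorem 8 also uses a sharp edge of the domain. We have not decided whether fixed smooth data can fail on a smooth domain or in dimension at most two, nor whether $C^1$ kernels exclude pinning. Lemma 4 suggests a remedy: its low energy states disappear if $\rho$ is required to vanish on $\partial\Omega$. The convergence of the scheme with this constraint is left open.
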